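\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xbest}{\boldsymbol{x_{best}}}
\DeclareMathOperator{\vol}{vol}

\title{Minimax exponents for preference-based optimization\\
with exact comparisons against the incumbent}
\author{Claude}
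\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based optimization algorithms such as \texttt{GLISp} and \texttt{GLISp-r} compare each new sample only with the incumbent, that is, the best sample found so far. We study how fast any procedure of this kind can converge. We assume exact comparisons, a budget of $N$ samples, a box of fixed dimension $n$, and a scoring function in the unit ball of a reproducing kernel Hilbert space. For the inverse quadratic, inverse multiquadratic and Gaussian kernels, and for Mat\'ern kernels of smoothness $\nu>2$, the deterministic minimax regret has order $N^{-2/n}$, the rate of grid search. For these Mat\'ern kernels, randomization does not improve the order. For the three analytic kernels it does: the minimax expected regret is $N^{-2+o(1)}$ \emph{in every fixed dimension}. The algorithm that attains this exponent measures the indifference surfaces near one random sample, continues them analytically to the whole box, and then searches along a curve. With comparisons between arbitrary samples, the same analytic classes admit regret $\exp(-N^{c})$ for some $c>0$. The polynomial barrier is therefore caused by the choice of the incumbent as the reference.
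\end{abstract}

\section{Introduction}
In \emph{Preference-Based Optimization (PBO)}, a \emph{Decision-Maker (DM)} is shown two calibrations of a decision vector and says which one is better. The aim is to approach the most preferred calibration with few such \emph{queries}. A typical application is the tuning of a controller whose behavior can be judged but not scored.

A common way of organizing the queries is to compare every new sample with the \emph{incumbent}, the best sample seen so far. The DM then has to remember only one past experiment. This protocol is used by \texttt{GLISp} \cite{glisp}, by its extension \texttt{GLISp-r} \cite{glispr}, and in the experiments of \cite{dewancker}. Previtali, Mazzoleni, Ferramosca and Previdi \cite{glispr} address the global convergence of \texttt{GLISp-r} through the denseness of its samples. They observe that this argument gives no rate and applies equally to exhaustive search, and they expect the actual rate to depend on how well a Radial Basis Function (RBF) surrogate approximates the DM's scoring function. This raises a basic question: \emph{if the scoring function belongs to the native space of the RBF, how much faster than exhaustive search can an algorithm in this protocol be?}

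The known rates concern other settings. With exact function values, Bull \cite{bull} obtained the minimax rate $N^{-\nu/n}$ for Mat\'ern kernels, with or without randomization. Kayal et al.\ \cite{kayal} bound the regret for kernel models with noisy preferences between freely chosen pairs. The methods of \cite{malherbe,bartlett} use the ranking of many samples, and their rates depend on the geometry of the objective near its optimum. The $(1+1)$ evolution strategy does compare only with the incumbent, and converges linearly under strong convexity and smoothness \cite{morinaga}. Two earlier works show that relying on the incumbent can be harmful. Astudillo et al.\ \cite{astudillo} prove that one incumbent-based acquisition function can be inconsistent, and Doerr and Lengler \cite{doerr} prove lower bounds for elitist algorithms with restricted memory on bit strings. To our knowledge, the minimax rates of the protocol over kernel classes have not been determined.

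In this work, we answer the question for exact comparisons on a box of fixed dimension $n$, when the scoring function lies in the unit ball of the native space. Our assumptions cover the Mat\'ern kernels with $\nu>2$ and the three positive definite RBFs listed in \cite{glispr}, which are analytic. We show that:
\begin{enumerate}
\item For all these kernels, \emph{no deterministic algorithm improves on the order $N^{-2/n}$ of grid search}. For the Mat\'ern kernels, no randomized algorithm does either.
\item For the analytic kernels, \emph{the minimax expected regret of randomized algorithms is $N^{-2+o(1)}$}. The exponent is independent of the dimension, although constants and logarithmic factors are not. This is our main result.
\item For the analytic kernels, comparisons between arbitrary samples give regret at most $\exp(-N^c)$ for large $N$.
\end{enumerate}
The upper bound in item 2 rests on two observations. First, almost no descent is needed to learn the indifference surfaces of an analytic function on the whole box. Second, these surfaces determine the central path of a barrier method, a curve that passes through nearly optimal points. The lower bound shows that the remaining one-dimensional search cannot be avoided.

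Section \ref{sec:problem} defines the protocol and the function classes, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:surrogate} builds the surrogate model, from which Section \ref{sec:search} derives the candidate samples. The algorithm and the minimax rates are in Section \ref{sec:algorithm}. Section \ref{sec:free} treats unrestricted queries and Section \ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}
We consider bound constraints, rescaled to $\Omega=[-1,1]^n$. As in \cite{glispr}, the DM's preferences are represented by a continuous \emph{scoring function} $f:\Omega\to\R$, so that $\x\succ\y$ if and only if $f(\x)<f(\y)$. We write $f^*=\min_\Omega f$.

The symbol $\|\cdot\|$ denotes the largest absolute entry of a vector or matrix, and $\|\cdot\|_2$ the Euclidean norm. The positive constants $c$ and $C$ may change from line to line. They depend only on $n$ and on the function class.

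\subsection{Data available to the procedure}
\begin{definition}[Incumbent algorithm]
An incumbent algorithm with budget $N$ chooses $\x_1\in\Omega$ and sets $\xbest(1)=\x_1$. For $i=2,\ldots,N$, it chooses $\x_i\in\Omega$ and observes the sign of $f(\x_i)-f(\xbest(i-1))$. If the sign is negative, then $\xbest(i)=\x_i$. Otherwise, $\xbest(i)=\xbest(i-1)$. Each sample is a measurable function of the previous answers and, for a randomized algorithm, of a random seed. The regret is
\[
R_N=f(\xbest(N))-f^*.
\]
\end{definition}
Memory and computation are unrestricted. Allowing an output other than the incumbent would change the budget by at most one, since that output could be sampled. \texttt{GLISp-r}, including its initial sampling phase, is a randomized incumbent algorithm.

For a class $\F$ of scoring functions, we define the \emph{minimax regrets}
\[
r_N^{\rm det}(\F)=\inf_{\text{deterministic}}\ \sup_{f\in\F}R_N,
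\qquad
r_N^{\rm ran}(\F)=\inf_{\text{randomized}}\ \sup_{f\in\F}\mathbb{E}R_N,
\]
where the infima range over incumbent algorithms with budget $N$.

\subsection{Classes of scoring functions}
Consider a stationary kernel $\int e^{i\bxi^\top(\x-\y)}S(\bxi)\,d\bxi$ with an even, integrable spectral density $S\ge0$. The unit ball $\F_S$ of its \emph{native space} (reproducing kernel Hilbert space) on $\Omega$ consists of the real functions
\begin{equation}\label{eq:native}
f(\x)=\int e^{i\bxi^\top\x}F(\bxi)\,d\bxi,
\qquad \int\frac{|F(\bxi)|^2}{S(\bxi)}\,d\bxi\le1 .
\end{equation}

\begin{definition}[Spectral conditions]\label{def:spectral}
The density $S$ is admissible if it is bounded below by a positive constant near the origin and $\int\|\bxi\|_2^4S(\bxi)\,d\bxi<\infty$. An admissible density is:
\begin{itemize}
\item heavy-tailed if $S(\bxi)\ge c\exp(-C\|\bxi\|_2^\gamma)$ for some $\gamma\in(0,1)$;
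\item light-tailed if $\int e^{b\|\bxi\|_2}S(\bxi)\,d\bxi<\infty$ for some $b>0$.
\end{itemize}
\end{definition}
Mat\'ern kernels with $\nu>2$ are heavy-tailed. The inverse quadratic, inverse multiquadratic and Gaussian kernels are light-tailed for every shape parameter. Indeed, they are mixtures of Gaussians, so $S$ is positive and radially decreasing, and they are analytic at the origin, so $S$ has an exponential moment.

By the Cauchy--Schwarz inequality, $\F_S$ is bounded in $C^2(\Omega)$ when $S$ is admissible. When $S$ is light-tailed, its members are also holomorphic and uniformly bounded on a complex neighborhood of $\Omega$. Their coefficients in the tensor Chebyshev basis $\{T_\alpha\}$ then decay geometrically. Hence, for some $\rho>1$ and $B>0$,
\begin{equation}\label{eq:analytic}
\F_S\subseteq\A(\rho,B):=\Big\{\sum_\alpha c_\alpha T_\alpha:\ c_\alpha\in\R,\ \sum_\alpha|c_\alpha|\rho^{|\alpha|}\le B\Big\}.
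\end{equation}
Our upper bounds hold on all of $\A(\rho,B)$. We use two standard properties of this class:
\begin{enumerate}
\item[(A1)] Its members, and their first and second derivatives, are holomorphic and bounded by $C$ on a fixed complex neighborhood $U$ of $\Omega$.
\item[(A2)] The truncation $f_d$ of $f\in\A(\rho,B)$ to total degree $d$ belongs to $\A(\rho,B)$, and $\|f-f_d\|_{C^1(\Omega)}\le Ce^{-cd}$.
\end{enumerate}
They follow from $|T_j|\le\rho^j$ on the Bernstein ellipse of parameter $\rho$, and from $|T_j|\le1$, $|T_j'|\le j^2$ on $[-1,1]$.

\section{Shortcomings of comparing with the incumbent}\label{sec:lower}
We first record what exhaustive search achieves.

\begin{lemma}\label{lem:vertex}
Let $f$ belong to a bounded subset of $C^2(\Omega)$, and let $Q\subseteq\Omega$ be a closed cube of side $h$. Some vertex $\bv$ of $Q$ satisfies $f(\bv)\le\min_Qf+Ch^2$. Consequently, sampling a uniform grid gives $R_N\le CN^{-2/n}$.
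\end{lemma}
\begin{proof}
Write a minimizer $\y$ of $f$ on $Q$ as a convex combination of the vertices. Expand $f$ at $\y$ and average its values at the vertices with the same weights. The linear terms cancel, so the average is at most $f(\y)+Ch^2$.
\end{proof}

In the lower bounds, the first sample falls into a nearly optimal region. From then on, the slopes leading to the true minimum are invisible, because every point on them is reported as worse.

We need a window that brings polynomials into the native space. Let $S$ be admissible, and let $\chi$ be the bump $\exp(-1/(1-\|\bxi\|_2^2))$, rescaled to have integral one and support in a small ball on which $S\ge c$. Its Fourier transform has the form $W(\|\x\|_2^2)$. If the ball is small enough, then
\[
\tfrac12\le W\le1\ \text{ on }[0,4n],\qquad |W'|\le1\ \text{ on }[0,1].
\]
Multiplying by a monomial differentiates $\chi$, and translations preserve the norm in \eqref{eq:native}. Moreover, $\chi$ belongs to a Gevrey class \cite{rodino}, so its derivatives of order $j\ge1$ are bounded by $(2j)^{Cj}$. It follows that, for $\bb\in\Omega$ and $j\ge1$,
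\begin{equation}\label{eq:window}
(2j)^{-Cj}\,W(\|\x-\bb\|_2^2)\,P(\x-\bb)\in\F_S
\end{equation}
whenever $P$ is a real polynomial of degree at most $j$ whose coefficients have absolute sum at most one.

\subsection{Deterministic algorithms}
\begin{proposition}\label{prop:det}
If $S$ is admissible, then $r_N^{\rm det}(\F_S)\ge cN^{-2/n}$.
\end{proposition}
\begin{proof}
Let $\bb$ be the first sample and $q(\x)=\|\x-\bb\|_2^2$. Place in $\Omega$, at distance at least $1/2$ from $\bb$, a family of $N$ disjoint closed balls of radius $h=cN^{-1/n}$. When the algorithm is run on $q$, it misses one of these balls, with center $\y$ say. By \eqref{eq:window}, the class $\F_S$ contains
\[
f(\x)=c\,W(q(\x))\,q(\x)\,\big(\|\x-\y\|_2^2-h^2\big).
\]
Outside the missed ball, $f$ is positive except at $\bb$, where it vanishes. The runs on $f$ and $q$ therefore coincide, and the incumbent stays at $\bb$. Since $f(\y)\le-ch^2$, the claim follows.
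\end{proof}

\subsection{Randomized algorithms}
A random first sample cannot be trapped at a single point. If the class contains compactly supported functions, it can be trapped on a plateau instead.

\begin{proposition}\label{prop:heavy}
If $S$ is heavy-tailed, then $r_N^{\rm ran}(\F_S)\ge cN^{-2/n}$.
\end{proposition}
\begin{proof}
Fix two disjoint closed cubes in $\Omega$. One of them, $Q$, contains $\x_1$ with probability at most $1/2$. Take a cutoff $\varphi\ge0$ of Gevrey order $s\in(1,1/\gamma)$, supported in $Q$ and equal to one on a smaller cube $Q'$. The Fourier transform of $\varphi$ times a fixed monomial is $O(\exp(-c\|\bxi\|_2^{1/s}))$ \cite{rodino}. Hence
\[
f_{\y}(\x)=c\,\varphi(\x)\big(\|\x-\y\|_2^2-h^2\big)\in\F_S\qquad(\y\in Q',\ 0<h\le1).
\]
Choose $\y$ uniformly among the centers of $2N$ disjoint closed balls of radius $h=cN^{-1/n}$ in $Q'$. Fix a seed for which $\x_1\notin Q$. Until the ball around $\y$ is sampled, the answers for $f_{\y}$ equal those for $\varphi$. The run on $\varphi$ misses at least half of the balls. Thus $R_N\ge ch^2$ with probability at least $1/4$ over the seed and $\y$, and hence also for some fixed $\y$.
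\end{proof}

Nonconstant analytic functions have no plateaus, and comparisons near the first sample may reveal where the minimum is. The next construction prevents this by giving all the candidate functions the same indifference surfaces.

\begin{proposition}\label{prop:shell}
Let $S$ be admissible and let $k,N\ge1$ be integers. For every randomized incumbent algorithm there is $f\in\F_S$ such that
\[
\mathbb{P}\big(R_N\ge(2k)^{-Ck}N^{-2}\big)\ge cN^{-n/k},
\]
where $c$ and $C$ do not depend on $k$.
\end{proposition}
\begin{proof}
Put $h=1/(20N)$ and $r=h^{1/k}/4$. Covering $\Omega$ by balls gives a point $\bb\in\Omega$ with
\[
\mathbb{P}(\|\x_1-\bb\|_2\le r)\ge cr^n\ge cN^{-n/k}.
\]
Let $q(\x)=\|\x-\bb\|_2^2$, and note that $[0,1]\subseteq q(\Omega)\subseteq[0,4n]$. Choose $2N$ disjoint intervals $I_\theta=[\theta-2h,\theta+2h]$ in $[1/2,1]$. For each of them, define
\[
\psi_\theta(s)=W(s)\,s^k\big((s-\theta)^2-h^2\big),
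\qquad f_\theta=(2k)^{-Ck}\,\psi_\theta\circ q .
\]
By \eqref{eq:window}, $f_\theta\in\F_S$ for a suitable $C$.

On $(0,1/16]$, the function $\psi_\theta$ is positive, and its logarithmic derivative is at least $16-2-8>0$. So it is strictly increasing on $[0,1/16]$. For $s\in(1/16,4n]\setminus I_\theta$, we have
\[
\psi_\theta(s)\ge\tfrac32\,16^{-k}h^2>r^{2k}\ge\psi_\theta(r^2).
\]
Fix a seed for which $q(\x_1)\le r^2$. These two facts show that the answers for $f_\theta$ equal those for $q$ until a sample falls in $q^{-1}(I_\theta)$. The run on $q$ misses at least half of these sets. For every missed $\theta$, the final incumbent has $f_\theta\ge0$, whereas $\psi_\theta(\theta)\le-2^{-k-1}h^2$. Averaging over $\theta$ and enlarging $C$ completes the proof.
\end{proof}

Here the minimum is hidden in a thin shell, and $N$ samples can exclude shells of width about $1/N$. This gives the exponent $2$ in place of $2/n$. We now show that this exponent is attained on analytic classes.

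\section{Surrogate model}\label{sec:surrogate}
In Sections \ref{sec:surrogate} and \ref{sec:search}, $f\in\A(\rho,B)$. The target regret is of order $K^{-2}$, where $K$ is an integer. We set
\begin{equation}\label{eq:parameters}
L=\lceil\log K\rceil,\qquad \tau=e^{-L^3},\qquad m=L^{10},\qquad \eta=e^{-L^{11}},\qquad d=L^{12}.
\end{equation}
\emph{All statements in these two sections assume that $K\ge K_0(n,\rho,B)$ is sufficiently large.} We do not optimize the powers of $L$.

The surrogate will be a polynomial whose gradient is almost parallel to $\nabla f$ throughout $\Omega$. Its values need not approximate those of $f$. To measure parallelism, let $\ba\wedge\bb$ be the matrix with entries $a_ib_j-a_jb_i$. Taking $t=a_j/b_j$, where $|b_j|=\|\bb\|>0$, gives
\begin{equation}\label{eq:wedge}
\min_{t\in\R}\|\ba-t\bb\|\le\frac{\|\ba\wedge\bb\|}{\|\bb\|}.
\end{equation}
We also use the classical propagation of smallness for analytic functions (see, e.g., \cite{vessella}). The dependence on the volume matters here, so a proof is given in Appendix \ref{sec:appendix}.

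\begin{lemma}\label{lem:small}
Let $H$ be holomorphic and bounded by a fixed constant on $U$, and let $\mu,\omega\in(0,1/2]$. If $\max_\Omega|H|\ge\mu$, then every Borel set $E\subseteq\Omega$ with $\vol E\ge\omega$ satisfies
\[
\sup_E|H|\ge\exp\big(-C\log(1/\mu)\log(1/\omega)\big).
\]
\end{lemma}

\subsection{Measuring a gradient direction}
The following routine is the gradient estimator of Zhang and Li \cite{zhangli}; see also \cite{scheinberg}. We only have to check that it tolerates a moving reference point.

\begin{lemma}\label{lem:measure}
Suppose that the incumbent is $\y\in\frac34\Omega$. With at most $CL^{11}$ samples, all within distance $\eta^2$ of $\y$, an incumbent algorithm can compute a vector $\bw$ such that
\[
\|\bw\|=1,\qquad \big\|\nabla f(\y)-\|\nabla f(\y)\|\,\bw\big\|\le C\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $\bg=\nabla f(\y)$. To \emph{test} a vector $\bv$ with $\|\bv\|\le1$, sample the current incumbent plus $\eta^3\bv$. During $CL^{11}$ tests, all samples stay within $CL^{11}\eta^3\le\eta^2$ of $\y$. The difference of scores in a test is therefore $\eta^3(\bg^\top\bv+O(\eta^2))$. So a test returns the sign of $\bg^\top\bv$ unless $|\bg^\top\bv|\le C\eta^2$.

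Testing the coordinate vectors $\be_i$ gives signs $s_i\in\{-1,1\}$ with $s_ig_i=|g_i|+O(\eta^2)$. A knockout tournament with the tests $s_i\be_i-s_j\be_j$ then gives an index $j$ with $s_jg_j=\|\bg\|+O(\eta^2)$. For $i\ne j$ and $t\in[0,1]$, testing $s_i\be_i-ts_j\be_j$ compares $|g_i|$ with $t\|\bg\|$ up to an error $O(\eta^2)$. Bisection down to an interval of length $\eta^2$ takes $O(L^{11})$ tests and yields $t_i\in[0,1]$ with $|g_i|=t_i\|\bg\|+O(\eta^2)$. Put $w_j=s_j$ and $w_i=s_it_i$.
\end{proof}

\subsection{A descending experimental design}
Lemma \ref{lem:measure} applies only at the incumbent. We therefore need an interpolation grid whose points can be visited in decreasing order of $f$. A strongly sheared grid has this property.

Let $\x_1\in\frac12\Omega$, and apply Lemma \ref{lem:measure} at $\x_1$ to obtain $\bw$. Choose $j$ with $|w_j|=1$ and put $\bv_0=-w_j\be_j$. Define
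\begin{equation}\label{eq:design}
\iota(\z)=\sum_{i=1}^n m^{i-1}z_i,\qquad
\y(\z)=\x_1+\tau^{10}\z+\tau^{8}\iota(\z)\,\bv_0 .
\end{equation}
The map $\iota$ numbers the nodes $\z\in\mathcal Z=\{0,\ldots,m-1\}^n$ from $0$ to $m^n-1$. The first node corresponds to $\x_1$, and we set $\bw_{\boldsymbol 0}=\bw$. For the other nodes, in order, we sample $\y(\z)$ and apply Lemma \ref{lem:measure} there to obtain $\bw_{\z}$.

The \emph{surrogate} is a polynomial $p$ of total degree at most $d$ such that
\begin{equation}\label{eq:lp}
p\in\A(\rho,B),\qquad
\nabla p(\x_1)^\top\bv_0\le-\tau/2,\qquad
\|\nabla p(\y(\z))\wedge\bw_{\z}\|\le\eta\quad(\z\in\mathcal Z).
\end{equation}
These conditions define a polytope of Chebyshev coefficients. For definiteness, we take its element of least Euclidean norm.

\begin{proposition}\label{prop:surrogate}
Suppose that $\|\nabla f(\x_1)\|\ge\tau$. Then every point $\y(\z)$, $\z\in\mathcal Z$, becomes the incumbent when it is sampled. Moreover, \eqref{eq:lp} is feasible, and each of its solutions satisfies
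\begin{equation}\label{eq:parallel}
\|\nabla f(\x)\wedge\nabla p(\x)\|\le e^{-L^6}\qquad\text{for all }\x\in\Omega .
\end{equation}
\end{proposition}
\begin{proof}
Every fixed power of $m$ is $o(1/\tau)$. Hence
\begin{equation}\label{eq:near}
\|\y(\z)-\x_1\|\le\tau^7\qquad\text{for all }\z\in\mathbb C^n\text{ with }\|\z\|\le m^2 .
\end{equation}
By Lemma \ref{lem:meas" "ure}, $\nabla f(\x_1)^\top\bv_0\le-3\tau/4$. Thus $\nabla f^\top\bv_0\le-\tau/2$ within distance $2\tau^7$ of $\x_1$. After the measurement at a node, the step from the incumbent to the next design point is $\tau^8\bv_0+O(m\tau^{10}+\eta^2)$. This step changes $f$ by at most $-\tau^9/2+Cm\tau^{10}<0$, which proves the first assertion by induction.

By (A2), $\|\nabla f-\nabla f_d\|\le\eta^2$ on $\Omega$. Together with Lemma \ref{lem:measure}, this shows that $f_d$ solves \eqref{eq:lp}.

Now let $p$ be any solution, and let $H$ be an entry of $\nabla f\wedge\nabla p$. By (A1), $H$ is holomorphic and bounded by $C$ on $U$. By Lemma \ref{lem:measure} and \eqref{eq:wedge}, both gradients at $\y(\z)$ lie within $\eta$ of multiples of $\bw_{\z}$. So $G(\z)=H(\y(\z))$ satisfies $|G|\le C\eta$ on $\mathcal Z$. By \eqref{eq:near}, $G$ is holomorphic and bounded by $C$ on the polydisc of radius $m^2$.

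Let $I_i$ denote polynomial interpolation in the variable $z_i$ at the nodes $0,\ldots,m-1$. On $[0,1]$, the Lagrange polynomial of node $l$ is bounded by $\binom{m-1}{l}$, and these bounds sum to less than $2^m$. Hermite's remainder formula on the circle of radius $m^2$ gives
\[
|G-I_iG|\le C\Big(\frac{m}{m^2-m}\Big)^m\le C(2/m)^m
\]
for $z_i\in[0,1]$, with the other variables anywhere in the polydisc. From the identity
\[
G=I_1\cdots I_nG+\sum_{i=1}^n I_1\cdots I_{i-1}(G-I_iG)
\]
and $\eta=e^{-Lm}$, we obtain
\[
|G|\le C2^{nm}\big(\eta+(2/m)^m\big)\le e^{-m}=e^{-L^{10}}\qquad\text{on }[0,1]^n .
\]
Thus $|H|\le e^{-L^{10}}$ on $E=\y([0,1]^n)\subseteq\Omega$, and
\[
\vol E=\tau^{10n}\,\big|1\pm\tau^{-2}m^{j-1}\big|\ge\tau^{10n}.
\]
If $\max_\Omega|H|\ge e^{-L^6}$, Lemma \ref{lem:small} would give $\sup_E|H|\ge e^{-CL^9}$, a contradiction.
\end{proof}

\section{Next candidate sample search}\label{sec:search}
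We now turn \eqref{eq:parallel} into a short list of candidates. Let
\[
\beta(\x)=-\sum_{i=1}^n\log(1-x_i^2)
\]
be the logarithmic barrier of $\Omega$. For $\ba\in\R^n$, define the \emph{search path}
\begin{equation}\label{eq:path}
\Gamma_{\ba}=\big\{\x\in\operatorname{int}\Omega:\ \nabla\beta(\x)+t\nabla p(\x)=\ba\ \text{ for some }t\in\R\big\}.
\end{equation}
This is a tilted central path of $p$ \cite{fiacco}, including all branches and both signs of the parameter. Since $t$ is free, the path depends only on the line spanned by $\nabla p$ at each point, which is what the comparisons have revealed. Related curves appear in Branin's trajectory method \cite{branin}. Randomizing a parameter to make such a curve regular is the device of probability-one homotopies \cite{chow}.

The equations in \eqref{eq:path} can be written as
\begin{equation}\label{eq:variety}
(1-x_i^2)\big(a_i-t\,\partial_ip(\x)\big)=2x_i,\qquad i=1,\ldots,n .
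\end{equation}
They have degree at most $d+2$ and exclude $x_i=\pm1$. We control their solutions with the following result.

\begin{theorem}[Sign conditions on an algebraic set \cite{bpr}]\label{thm:bpr}
Let $V\subseteq\R^k$ be a real algebraic set of dimension at most $k'$, defined by polynomials of degree at most $d$. Consider $s$ further polynomials of degree at most $d$, and partition $V$ according to their signs in $\{-1,0,1\}$. The total number of connected components of the parts is at most
\[
d(2d-1)^{k-1}\sum_{j=0}^{k'}\binom sj4^j .
\]
\end{theorem}

Divide $\Omega$ into $K^n$ closed cubes of side $2/K$. Let $\mathcal Q_{\ba}$ be the family of those cubes that meet $\Gamma_{\ba}$.

\begin{proposition}\label{prop:path}
Let $p$ have degree at most $d$ and satisfy \eqref{eq:lp} and \eqref{eq:parallel}. Let $\ba$ be uniformly distributed on $\Omega$. Then:
\begin{enumerate}
\item[(i)] Almost surely, $|\mathcal Q_{\ba}|\le CKd^{n+1}$.
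\item[(ii)] With probability at least $1-CK^{-2}$, some cube in $\mathcal Q_{\ba}$ contains a point $\y$ with $f(\y)\le f^*+K^{-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The algebraic set defined by \eqref{eq:variety} in $\R^{n+1}$ is the fiber over $\ba$ of the map
\[
(\x,t)\mapsto\Big(\frac{2x_i}{1-x_i^2}+t\,\partial_ip(\x)\Big)_{i=1}^n ,
\]
which is smooth where all $x_i\neq\pm1$. By Sard's theorem, this fiber has dimension at most one for almost every $\ba$. Apply Theorem \ref{thm:bpr} with $k'=1$ to the $n(K+1)$ affine functions that define the grid. Each sign pattern accounts for at most $2^n$ closed cubes, and (i) follows.

(ii) We find a nearly optimal point on the central path of $f$. We then show that it lies on $\Gamma_{\ba'}$ for some $\ba'$ close to $\ba$, and that $\Gamma_{\ba}$ meets every cube met by $\Gamma_{\ba'}$.

Put $\lambda=K^{-3}$, and let $\y$ minimize
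\[
f(\x)+\lambda\big(\beta(\x)-\ba^\top\x\big)
\]
over $\operatorname{int}\Omega$. A minimizer exists because $\beta$ diverges at the boundary. Compare $\y$ with $(1-\lambda)\x^*$, where $f(\x^*)=f^*$. Since $\beta\ge0$ and $\beta((1-\lambda)\x^*)\le n\log(1/\lambda)$, we get
\[
f(\y)\le f^*+C\lambda\log(1/\lambda)\le f^*+K^{-2}.
\]
The stationarity condition is
\begin{equation}\label{eq:stationary}
\ba=\Phi(\y),\qquad \Phi=\nabla\beta+\lambda^{-1}\nabla f .
\end{equation}
In particular, $\|\nabla\beta(\y)\|\le C/\lambda$. Hence $\y$ lies in the cube $\Omega'=(1-c\lambda)\Omega$, on which $\Phi$ is Lipschitz with constant $C\lambda^{-2}$.

Next, let $Z=\{\x\in\Omega:\|\nabla p(\x)\|<e^{-L^5}\}$. By \eqref{eq:lp}, some partial derivative of $p$ has modulus at least $\tau/2$ at $\x_1$. If $\vol Z\ge K^{-6n-2}$, Lemma \ref{lem:small} would force its modulus to exceed $e^{-CL^4}$ somewhere on $Z$, which is impossible. Therefore
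\[
\vol\Phi(Z\cap\Omega')\le C\lambda^{-2n}K^{-6n-2}=CK^{-2}.
\]
Suppose that $\ba\notin\Phi(Z\cap\Omega')$. Then $\y\notin Z$. By \eqref{eq:wedge} and \eqref{eq:parallel}, there is $t\in\R$ with
\[
\|\nabla f(\y)-t\nabla p(\y)\|\le e^{L^5-L^6}.
\]
Set $\ba'=\nabla\beta(\y)+(t/\lambda)\nabla p(\y)$. Then \eqref{eq:stationary} gives
\begin{equation}\label{eq:close}
\y\in\Gamma_{\ba'},\qquad \|\ba-\ba'\|\le\delta:=e^{-L^2}.
\end{equation}

Finally, for each grid cube $Q$, define the semialgebraic sets
\[
A_Q^0=\{\ba'\in\R^n:\Gamma_{\ba'}\cap Q\ne\emptyset\},\qquad
A_Q^i=A_Q^{i-1}+[-\delta,\delta]\,\be_i\quad(1\le i\le n).
\]
Consider the intersection of $A_Q^{i-1}$ with a line parallel to $\be_i$. It is the projection of a set of triples $(\x,t,\ba')\in\R^{2n+1}$ defined by the equations \eqref{eq:variety} for $\ba'$ and by $O(n)$ affine conditions. By Theorem \ref{thm:bpr}, it consists of at most $Cd^{2n+1}$ points and intervals. Consequently, $A_Q^i\setminus A_Q^{i-1}$ has length at most $C\delta d^{2n+1}$ on that line. Fubini's theorem and a union bound yield
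\[
\mathbb P\big(\ba\in A_Q^n\setminus A_Q^0\ \text{ for some }Q\big)\le CK^n\delta d^{2n+1}\le K^{-2}.
\]
Let $Q$ be a grid cube containing $\y$. By \eqref{eq:close}, $\ba\in A_Q^n$. Outside the last exceptional event, we conclude that $\ba\in A_Q^0$, that is, $Q\in\mathcal Q_{\ba}$.
\end{proof}

\section{Algorithm and convergence}\label{sec:algorithm}
Algorithm \ref{alg:main} combines the surrogate with the path search. It reserves half of the budget for a uniform grid, which protects against scoring functions that are not analytic. The grid comes last because the measurements require a nonstationary incumbent.

\begin{algorithm}[ht]
\caption{Path search with comparisons against the incumbent}\label{alg:main}
\textbf{Input}: (i) Budget $N$; (ii) class parameters $\rho>1$ and $B>0$.\\
\textbf{Output}: The final incumbent.
\smallskip\hrule\smallskip
\begin{algorithmic}[1]
\State Set $K=\lfloor N/(\log N)^{12n+13}\rfloor$ and the parameters in \eqref{eq:parameters}
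\State Draw $\x_1$ uniformly from $\frac12\Omega$
\State Visit the design \eqref{eq:design}, measuring each direction $\bw_{\z}$ as in Lemma \ref{lem:measure}
\State Compute the surrogate $p$ from \eqref{eq:lp}
\State Draw $\ba$ uniformly from $\Omega$, independently of $\x_1$
\State Sample the vertices of all cubes in $\mathcal Q_{\ba}$
\State Sample the finest uniform grid on $\Omega$ with at most $N/2$ points
\end{algorithmic}
\smallskip
Jump to Step 7 if $K<K_0$, if a design point does not become the incumbent, if \eqref{eq:lp} is infeasible, or once $\lfloor N/2\rfloor$ samples have been used. Any remaining samples are arbitrary.
\end{algorithm}

\subsection{Convergence rate of the algorithm}
\begin{theorem}[Convergence of Algorithm \ref{alg:main}]\label{thm:upper}
For every $n\ge1$, $\rho>1$ and $B>0$, there is $N_0$ such that Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
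\sup_{f\in\A(\rho,B)}\mathbb E R_N\le\frac{(\log N)^{24n+27}}{N^2}\qquad\text{for all }N\ge N_0 .
\end{equation}
Moreover, for every seed, $R_N=O(N^{-2/n})$ uniformly on bounded subsets of $C^2(\Omega)$. For every continuous $f$, $R_N\to0$ as the budget tends to infinity.
\end{theorem}
\begin{proof}
The last two assertions follow from Step 7, by Lemma \ref{lem:vertex} and by uniform continuity respectively.

Let $f\in\A(\rho,B)$. If $\max_\Omega f-f^*\le K^{-2}$, then $R_N\le K^{-2}$. Otherwise, some partial derivative of $f$ has modulus at least $cK^{-2}$ somewhere in $\Omega$. Apply Lemma \ref{lem:small} to it with $\omega=K^{-2}$. Since $e^{-CL^2}>\tau$, the set $\{\|\nabla f\|<\tau\}$ has volume less than $K^{-2}$. The hypothesis of Proposition \ref{prop:surrogate} thus holds with probability at least $1-K^{-2}$.

Condition on such an $\x_1$. The surrogate $p$ is then fixed, and Proposition \ref{prop:path} applies. Almost surely, Steps 2--6 use at most
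\[
Cm^nL^{11}+CKd^{n+1}\le CKL^{12n+12}\le CN/\log N
\]
samples. This is less than $\lfloor N/2\rfloor$ for large $N$, so these steps are completed. By Proposition \ref{prop:path}(ii) and Lemma \ref{lem:vertex}, with probability at least $1-CK^{-2}$ one of the samples has score at most $f^*+CK^{-2}$. The incumbent is at least as good as that sample.

On the exceptional events, $R_N\le2B$. Hence $\mathbb ER_N\le CK^{-2}$, which gives \eqref{eq:upper} for large $N$.
\end{proof}

\subsection{Minimax rates}
\begin{theorem}[Minimax exponents of incumbent algorithms]\label{thm:main}
Fix $n\ge1$, and let $S$ be admissible in the sense of Definition \ref{def:spectral}. As $N\to\infty$:
\begin{enumerate}
\item[(i)] $r_N^{\rm det}(\F_S)=\Theta(N^{-2/n})$.
\item[(ii)] If $S$ is heavy-tailed, then $r_N^{\rm ran}(\F_S)=\Theta(N^{-2/n})$.
\item[(iii)] If $S$ is light-tailed, then $r_N^{\rm ran}(\F_S)=N^{-2+o(1)}$.
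\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:vertex} gives the upper bounds in (i) and (ii), and Propositions \ref{prop:det} and \ref{prop:heavy} give the lower bounds. In (iii), the upper bound follows from \eqref{eq:analytic} and Theorem \ref{thm:upper}. For every fixed $k$, Proposition \ref{prop:shell} gives
\[
r_N^{\rm ran}(\F_S)\ge c(2k)^{-Ck}N^{-2-n/k}.
\]
Since $k$ is arbitrary, the lower bound follows.
\end{proof}

For the densities $S(\bxi)=\exp(-\|\bxi\|_2^\gamma)$, the randomized exponent is therefore $2/n$ for $0<\gamma<1$ and $2$ for $\gamma\ge1$. When $n\ge2$, it jumps exactly where the kernel becomes analytic.

\begin{remark}[Unknown class parameters]
One algorithm can attain \eqref{eq:upper} on all the classes $\A(\rho,B)$. The classes $\A(1+1/i,i)$ increase with $i$ and eventually contain any given one. For a budget $N$, use the largest $i\le N$ whose threshold $N_0$ is at most $N$, or $i=1$ if there is none.
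\end{remark}

\begin{remark}[Constant probability]\label{rem:probability}
Slow convergence is not confined to rare events. Take $k=\lceil\log N\rceil$ in Proposition \ref{prop:shell}. For every admissible $S$, every large $N$ and every incumbent algorithm, some $f\in\F_S$ then gives $R_N\ge N^{-C\log\log N}$ with probability at least $c$.
\end{remark}

\section{Comparison with unrestricted queries}\label{sec:free}
It remains to check that the polynomial barrier comes from the protocol and not from ordinal feedback itself. For objectives that are exactly linear in known features, efficient use of arbitrary comparisons is established in \cite{klmz,cohenaddad}. We give a short elimination argument that tolerates polynomial approximation error.

\begin{proposition}\label{prop:free}
Suppose that any two samples may be compared. For all large $N$, a deterministic algorithm with at most $N$ samples and $N$ queries has regret at most $\exp(-N^c)$ on $\A(\rho,B)$.
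\end{proposition}
\begin{proof}
Fix a small $\varepsilon>0$. In this proof, $L=\lceil\log(1/\varepsilon)\rceil$, $d=L^2$ and $D=\binom{n+d}{n}$. By (A2), $|f-f_d|\le\varepsilon/8$. Let $u=f_d-\min_\Omega f_d$. For $T\subseteq\Omega$, let $\Delta(T)$ be the supremum, over $D$-tuples of points of $T$, of the absolute Vandermonde determinant of total degree $d$. We set $\Delta(\emptyset)=0$.

The algorithm works in rounds, starting from $\Omega$. Suppose that a round starts with a set $T'$ such that $\Delta(T')>0$. Choose a maximizing tuple in the closure of $T'$. By Cramer's rule, its Lagrange polynomials $\ell_1,\ldots,\ell_D$ are bounded by one on $T'$. Partition $T'$ into cells according to the integers $\lfloor16D^2\ell_i\rfloor$. By Theorem \ref{thm:bpr}, there are at most $CD^{3n}d^n$ cells. Sample one point from each cell and sort these points. Delete the cells, from worst to best, until the remaining set $T$ satisfies $\Delta(T)<\Delta(T')/2$. Start the next round with $T$, or stop if $\Delta(T)=0$.

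Consider the set $T$ just before a deletion, and put $M=\sup_Tu$. Since $\Delta(T)\ge\Delta(T')/2$, the Lagrange polynomials of a maximizing tuple for $T$ are bounded by two on $T'$. Hence $\sup_{T'}u\le2DM$. Expanding $u$ in the $\ell_i$ shows that it varies by at most $M/8$ on each cell. The worst remaining sample therefore has $u\ge7M/8-\varepsilon/4$. If $M\ge\varepsilon$, then on the deleted cell
\[
u\ge 3M/4-\varepsilon/4\ge\varepsilon/2 .
\]
As long as all deletions have $M\ge\varepsilon$, the remaining set thus contains $\{u<\varepsilon/2\}$. This set contains a copy of $\Omega$ scaled by $c\varepsilon$, so $\Delta(T)\ge(c\varepsilon)^{dD}\Delta(\Omega)$.

Each round at least halves $\Delta$. Within $CdDL$ rounds, some deletion must therefore have $M<\varepsilon$. The samples remaining at that moment have regret at most $2\varepsilon$. Stop after that many rounds and return the best sample. The total number of samples and queries is at most $L^C$, which proves the claim.
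\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have determined the minimax exponents of exact comparisons against the incumbent, on a box and under the spectral conditions of Definition \ref{def:spectral}. Grid search has the optimal order among deterministic algorithms, and also among randomized ones for heavy-tailed kernels. For light-tailed kernels, randomization gives the exponent $2$ in every dimension. No choice of surrogate or acquisition function within the protocol can improve these exponents. In particular, the lower bounds apply to \texttt{GLISp-r} on the native space of its own inverse quadratic kernel. On that space, a superpolynomial worst-case rate in expectation requires comparisons that do not involve the incumbent.

Algorithm \ref{alg:main} establishes a query complexity and is not meant for a human DM. It needs exact answers about extremely close samples, and its constants are large. Three questions remain open: the rate when the DM has a limited resolution, the precise $N^{o(1)}$ factor in Theorem \ref{thm:main}(iii), and the sharp rate at a fixed confidence level, where Remark \ref{rem:probability} and Theorem \ref{thm:upper} leave a gap.

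\appendix
\section{Additional proofs}\label{sec:appendix}
\begin{proof}[Proof of Lemma \ref{lem:small}]
Dividing $H$ by a constant changes only $C$, so we assume that $|H|\le1$ on $U$. Choose $\x_0\in\Omega$ with $|H(\x_0)|\ge\mu$. Integration in polar coordinates around $\x_0$ gives a point $\x'\in\Omega$ such that
\[
E'=\{t\in[0,1]:\ \x_0+t(\x'-\x_0)\in E\}
\]
has length at least $c\omega$. The function $\phi(t)=H(\x_0+t(\x'-\x_0))$ is holomorphic on an open rectangle $\mathcal R\supset[0,1]$ that depends only on $U$. Fix a smaller open rectangle $\mathcal R'\supset[0,1]$ whose closure lies in $\mathcal R$. Let $\mathcal G$ be the Green function of $\mathcal R$.

The function $-\log|\phi|$ is nonnegative and superharmonic, and its value at $0$ is at most $\log(1/\mu)$. Let $\zeta_1,\ldots,\zeta_J$ be the zeros of $\phi$ in $\mathcal R'$, counted with multiplicity. The Riesz decomposition gives
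\[
-\log|\phi(t)|=v(t)+\sum_{j=1}^J\mathcal G(t,\zeta_j),
\]
where $v$ is nonnegative and harmonic on $\mathcal R'$. Since $\mathcal G(0,\zeta)\ge c$ for $\zeta\in\mathcal R'$, we have $J\le C\log(1/\mu)$. Harnack's inequality gives $v\le C\log(1/\mu)$ on $[0,1]$.

Finally, $\mathcal G(t,\zeta)\le\log(C/|t-\zeta|)$. The mean of the right-hand side over any subset of $[0,1]$ of length at least $c\omega$ is at most $C\log(1/\omega)$. Hence the mean of $-\log|\phi|$ over $E'$ is at most $C\log(1/\mu)\log(1/\omega)$, and the lemma follows.
\end{proof}

\end{document}
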